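# How Many Local Linear Functions Can an MPC Controller Have? Sharp Bounds in Terms of the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest number of affine pieces that the Model Predictive Control (MPC) law of a Linear Time-Invariant (LTI) plant can have. Assured neural network architectures are sized from upper bounds on this number, and those bounds do not use the number of states. We ask how good such a bound can be, and how much it loses.

For $m$ inputs, $l$ constrained outputs and horizon $T$, we determine the best state-independent bound exactly. It is a lattice-path count, computable in polynomial time, and it is $\Theta(8^T/T^{3/2})$ when $m=l=1$. We then show that the number $n$ of states has an exponential effect. The worst case depends on $l/m$ with exponent $\min\{mT,(mT+n)/2\}$, up to an additive $O(m)$, so plants with few states reach only about the square root of the state-independent bound. For a single saturating input, the state-independent maximum is $3^{T-1}+2$. In contrast, every plant with $n$ states has at most $2^T(2T)^{28n^2}$ pieces, whatever its matrices, and four states suffice for $2^{T-1}$.

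## 1 Introduction

The MPC law of an LTI plant with quadratic cost is continuous and piecewise affine [2]. Ferlez and Shoukry [1] used this fact to choose, before training, a ReLU architecture that can implement the law exactly. Their algorithm, AReN, builds a max–min network from an upper bound on the number $N$ of *local linear functions* of the controller.

AReN obtains its bound by removing the state from the optimality conditions and enumerating candidate active sets with SAT and LP solvers. The result is compared in [1] with $2^\rho$, where $\rho$ is the number of inequality constraints. The number of states plays no part in the enumeration. In this paper, we ask whether it plays a part in the quantity being estimated. We prove three results.

- **The best state-independent bound can be found exactly** (Theorem 1). It requires no enumeration, and one stable plant attains it.
- **Few states halve the exponent** (Theorem 2). For fixed $n\ge13m$ and long horizons, the worst case grows by a factor $\Theta(\sqrt{1+l/m})$ per decision variable. For $n\ge mT$ the factor is $\Theta(1+l/m)$. The exponent varies linearly in between.
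- **With input constraints only, the base is 2 rather than 3** (Theorem 3). Each predicted input can be free, at its upper bound or at its lower bound. Nevertheless, every fixed plant has only $2^{mT}\mathrm{poly}(T)$ such patterns, and the base is optimal.

**Related work:** The usual bounds count candidate active sets. They give $2^\rho$ in general [2] and $3^{mT}$ for input constraints [3]. One may also restrict to sets with at most $mT$ members [4], which is the bound used in the recent complexity study [5]. Mönnigmann [6] describes how active sets are built stage by stage, and [7] exploits the fact that several active sets can share a feedback law. Exact network representations such as [8, 9] are sized from the number of pieces. We know of no earlier matching upper and lower bounds for LTI plants in terms of $n$, and of no exact maximum with output constraints.

For unstructured parametric programs, a single parameter can already produce exponentially many pieces [5, 10, 11]. In particular, Mairal and Yu [11] obtain $(3^p+1)/2$ pieces for a Lasso path with $p$ variables, whose dual is box constrained. Theorem 3 shows that time invariance excludes this growth rate.

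Our constructions use several known ideas: repeated folding [5, 10, 11], products of polygons [12], the use of rapidly decreasing scales to prescribe optimal dynamics [13], and cost matching [14]. The set system in Section 4 is a lattice path matroid [15].

## 2 Problem Formulation

### 2.1 Dynamical Model and MPC Controller

We use the setting of [1], writing $T\ge2$ for the number $N_c+1$ of predicted inputs. The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^l$. The case $l=0$ is allowed. Given $x_0=x$, the controller minimizes
$$x_T^{\mathsf T}Px_T+\sum_{k=0}^{T-1}\left(x_k^{\mathsf T}Qx_k+u_k^{\mathsf T}Ru_k\right),\qquad P,Q\succeq0,\quad R\succ0,$$
over $U=(u_0,\dots,u_{T-1})$, subject to
$$u_{\min}\le u_k\le u_{\max}\quad(0\le k<T),\qquad y_{\min}\le y_k\le y_{\max}\quad(1\le k<T).$$
Here $u_{\min}<u_{\max}$ and $y_{\min}<y_{\max}$. The law $\mu_{\rm MPC}$ maps each feasible $x$ to the optimal $u_0$. The numbers of decision variables and inequalities are
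$$\omega=mT,\qquad \rho=2mT+2l(T-1).$$

### 2.2 Main Problem

**Definition 1 (Local Linear Function).** A *local linear function* of $\mu_{\rm MPC}$ is an affine map that agrees with it on a nonempty open subset of $\mathbb R^n$. Their number is denoted by $N$.

**Problem 1.** Determine $N^*(n,m,l,T)$, the maximum of $N$ over all instances with these dimensions.

Call an instance *standard* if $A$ is Schur stable, $Q\succ0$, $P$ is the stabilizing Riccati solution, and all bounds are $\pm1$. Our upper bounds hold for every instance, and our lower bounds on $N^*$ come from standard instances.

We can always append states with $x^+=0$ and outputs that are identically zero. Hence $N^*$ is nondecreasing in $n$ and $l$. Running independent instances side by side adds their dimensions and multiplies their values of $N$.

## 3 Framework

### 3.1 Patterns of Active Constraints

After the dynamics are eliminated, the cost is $\frac12U^{\mathsf T}HU+x^{\mathsf T}FU$ plus a function of $x$, with $H\succ0$. Each constrained scalar has the form $g_iU+h_ix$, and we call its index $i$ a *row*. For an input row, $g_i$ is a unit vector.

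**Definition 2 (Pattern).** A *pattern* $\alpha$ is a set of rows, each labelled with one of its two bounds. It is *independent* if its vectors $g_i$ are linearly independent. In that case, $U_\alpha(x)$ denotes the minimizer when these rows are held at their labelled bounds and all other constraints are dropped. The first block of this affine map is $\ell_\alpha(x)$.

An independent pattern is *realized* if, for some $x$, its Lagrange multipliers are positive and $U_\alpha(x)$ satisfies all other inequalities strictly. The *active pattern* at $x$ lists all bounds that the optimal $U$ meets.

**Lemma 1.**

(a) Every local linear function equals $\ell_\alpha$ for some independent $\alpha$. Moreover, $N$ is at most the number of active patterns.

(b) If $\alpha$ is realized, then $\ell_\alpha$ is a local linear function. A collection of realized patterns with distinct $\ell_\alpha$ keeps these properties under small changes of the data.

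*Proof.* For each active pattern, choose a maximal independent subpattern $\alpha$. At any $x$ with that active pattern, both sets of equations define the same affine space. The optimizer minimizes the cost on this space, so it equals $U_\alpha(x)$. Finitely many proper affine subspaces cannot cover an open set, which proves (a).

For an independent pattern, $U_\alpha$ and its multipliers depend continuously on $x$ and on the data. The KKT conditions then give (b). ∎

### 3.2 Residual Costs

It is convenient to build examples with a cost $\sum_{k<T}\|e_k\|^2$, where the *residual* is $e_k=Du_k+Kx_k$ and $D$ is invertible. A familiar argument (compare [14]) converts them to the form of Section 2.

**Lemma 2.** Suppose that $A$ and $A_c=A-BD^{-1}K$ are Schur stable. After appending $m$ states, there is an instance with a Schur stable plant, $Q\succ0$ and the stabilizing Riccati solution $P$, whose cost is $\sum_{k<T}\|e_k\|^2$ plus a function of the initial state. The construction does not depend on $T$.

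*Proof.* Let $S\succ0$ solve $S-A_c^{\mathsf T}SA_c=I$. Write $x^+=Ax+Bu=A_cx+BD^{-1}e$, and set
$$\Psi(x,u)=\|e\|^2+t\left(x^{\mathsf T}Sx-x^{+\mathsf T}Sx^+\right).$$
This equals $\|e\|^2+t\|x\|^2+t\,O(\|x\|\|e\|+\|e\|^2)$, so it is positive definite for small $t>0$.

Take $R=\varepsilon I$ so small that $\Psi-u^{\mathsf T}Ru$ is still positive definite. Completing the square gives
$$\Psi=u^{\mathsf T}Ru+\|D'u+K'x\|^2+x^{\mathsf T}Q'x,\qquad Q'\succ0.$$
Append the state $s^+=D'u+K'x$. Put $\bar x=(x,s)$, $Q=\mathrm{diag}(Q',I)$ and $P=\mathrm{diag}(tS,I)$. Then
$$\bar x^{\mathsf T}Q\bar x+u^{\mathsf T}Ru+\bar x^{+\mathsf T}P\bar x^+-\bar x^{\mathsf T}P\bar x=\|e\|^2 .$$
Summing this identity gives the claimed cost. Minimizing it over $u$ gives the Riccati equation, with the stabilizing feedback $u=-D^{-1}Kx$. ∎

### 3.3 A Folding Recursion

Both of our examples with few states use the next lemma. It lets us choose the status of each input freely, working backward in time.

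**Lemma 3.** Consider vectors satisfying
$$\xi_{j+1}=\tfrac12\xi_j-v_j+\tfrac12\zeta_j\quad(0\le j\le\beta),$$
with cost $\frac12\sum_{j=0}^{\beta}\|\xi_j-v_j\|^2$. Given the $v_j$ and $\zeta_j$, choose $\xi_0$ so that $\xi_{\beta+1}=0$. With this $\xi_0$ held fixed, the gradient of the cost with respect to $v_j$ is
$$\zeta_j-v_j+\eta_j,$$
where $\eta_j$ depends only on the $v_i,\zeta_i$ with $i>j$. If $0<\delta\le1/12$, and $\|v_i\|\le2\delta^i$ and $\|\zeta_i\|\le\delta^i$ for all $i>j$, then $\|\eta_j\|\le21\delta^{j+1}$.

*Proof.* We have $\xi_j=2\xi_{j+1}+2v_j-\zeta_j=\sum_{i=j}^{\beta}2^{i-j}(2v_i-\zeta_i)$. Differentiating the cost gives the stated gradient, with
$$\eta_j=-2\xi_{j+1}-\sum_{i=j+1}^{\beta}2^{j+1-i}(\xi_i-v_i).$$
For $i>j$ we have $\|\xi_i\|\le5\delta^i/(1-2\delta)\le6\delta^i$. The two terms of $\eta_j$ therefore have norms at most $12\delta^{j+1}$ and $9\delta^{j+1}$. ∎

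## 4 Counting Local Linear Functions for Plants with Many States

### 4.1 Reduced Patterns

*Stage* $k$ consists of the rows of $u_k$ and, if $k<T-1$, the rows of $y_{k+1}$. It has $b_k=m+l$ rows, except that $b_{T-1}=m$. A row of stage $k$ involves only $u_0,\dots,u_k$.

If a set $\alpha$ has $a_k$ rows in stage $k$, its *slack* at stage $k$ is
$$d_k(\alpha)=m(k+1)-(a_0+\dots+a_k).$$
An independent set has nonnegative slacks.

**Definition 3 (Reduced Pattern).** A set of rows, or a pattern, is *open* if all its slacks are positive. It is *closed at $t$* if $d_k>0$ for $k<t$, $d_t=0$, and it has no rows after stage $t$. It is *reduced* if it is open or closed.

The number of reduced patterns is
$$\Lambda(m,l,T)=\sum_{(a_0,\dots,a_{T-1})\ \mathrm{reduced}}\ \prod_{k=0}^{T-1}2^{a_k}\binom{b_k}{a_k}.\tag{1}$$
Dynamic programming over $(k,d_k)$ evaluates it in $O(m(m+l)T^2)$ arithmetic operations.

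Suppose an independent pattern first has zero slack at stage $t$. Its rows up to that stage determine $u_0,\dots,u_t$. Deleting the later rows therefore preserves $\ell_\alpha$. We call the resulting closed pattern its *truncation*. By Lemma 1(a), it follows that
$$N\le\Lambda(m,l,T).\tag{2}$$
It remains to show that time invariance forces no further coincidences.

### 4.2 Generic Time-Invariant Data

Let $\Gamma$ and $L$ be block lower-triangular Toeplitz matrices, with $l\times m$ blocks $\Gamma_0,\dots,\Gamma_{T-2}$ and $m\times m$ blocks $L_0,\dots,L_{T-1}$. Assume $L$ is invertible. Take the rows of $\Gamma$ as the vectors $g_i$ of the output rows.

For an independent set $\alpha$ and $i\in\alpha$, let $V_{\alpha,i}$ minimize $\|LV\|$ subject to
$$g_iV=1,\qquad g_jV=0\quad(j\in\alpha\setminus\{i\}).\tag{3}$$
Let $c_{\alpha,i}\in\mathbb R^m$ be its first block.

**Lemma 4.** There are such $\Gamma$ and $L$, with $L$ arbitrarily close to $I$, for which:

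(i) every set of rows with nonnegative slacks is independent;

(ii) $\sum_{i\in\alpha}w_ic_{\alpha,i}\ne0$ for every reduced set $\alpha$ and every nonzero $w\in\{0,\pm1\}^\alpha$.

*Proof.* Invertibility of $L$, (i) and (ii) define a Zariski open set in the entries of the blocks. It is dense if it is nonempty, so one example suffices.

*Step 1: independence.* We use Aitken's determinant formula [16, Cor. 7.16.3] in the following form. If $r_1<\dots<r_p$ and $s_1<\dots<s_p$ are integers with $s_i\le r_i$ for all $i$, then
$$\det\big[1/(r_i-s_j)!\big]>0,$$
where the reciprocal factorial of a negative integer is zero.

Give each stage $l$ output rows and $m$ *residual rows*. Assign the number $r=(2m+l)k+m+b$ to the $b$-th of these rows in stage $k$. Assign $s=(2m+l)k+a$ to the column of the $a$-th entry of $u_k$. The entries $1/(r-s)!$ form a block lower-triangular Toeplitz matrix. Its output rows, without the last stage, define $\tilde\Gamma$. Its residual rows define $\tilde L$.

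We claim that every set of input, output and residual rows with nonnegative slacks is independent.

If the set has fewer than $\omega$ members, take the latest stage in which an input row is missing. From that stage on, the slacks are nonincreasing and end at a positive value. The missing row can therefore be added, so we may assume there are $\omega$ members.

Now delete the input rows and their columns. The slack condition says that the $i$-th remaining column lies in a stage no later than the $i$-th remaining row. This means $s_i\le r_i$, so the determinant is nonzero. The claim follows, and in particular $\tilde L$ is invertible.

*Step 2: closed sets.* Let $\alpha$ be closed at $t$, with residual rows allowed. We claim that every solution $V$ of (3) has a nonzero first block. This is clear if $t=0$.

If $t>0$, some input row $e$ of stage 0 is missing from $\alpha$. The set $\alpha-i+e$ has nonnegative slacks, so it is a basis for the first $m(t+1)$ coordinates. If $g_eV=0$, then $V$ vanishes on these coordinates, contradicting $g_iV=1$.

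*Step 3: separation of scales.* Give the $a$-th input row and the $a$-th residual row of stage $k$ the exponent $\nu=(m+l)k+a$. Give the $b$-th output row the exponent $\nu=(m+l)k+m+b$. Let $\Delta$ and $\Delta'$ be the diagonal matrices with entries $\tau^\nu$ for inputs and outputs, respectively. Then
$$\Gamma=\Delta'\tilde\Gamma\Delta^{-1},\qquad L=\Delta\tilde L\Delta^{-1}$$
are again block Toeplitz, and (i) still holds. Moreover,
$$V_{\alpha,i}=\tau^{-\nu(i)}\Delta\tilde V_i(\tau),$$
where $\tilde V_i(\tau)$ minimizes $\|\Delta\tilde LV\|$ subject to (3) for the unscaled rows.

Let $\alpha$ be reduced and nonempty, with last occupied stage $t$. Form $\alpha'$ by adding the last $d=\omega-|\alpha|$ residual rows. Counting gives
$$d_k(\alpha')=\min\{d_k(\alpha),\ a_{k+1}+\dots+a_{T-1}\}.$$
Thus $\alpha'$ is a basis. Its part up to stage $t$ is closed and contains $\alpha$.

The last $d$ residuals are therefore affine coordinates on the solution space of (3). Let $\tilde V_i^\infty$ be the point where they vanish. By Step 2, its first block is nonzero.

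For $\tau\ge1$, the weights of these $d$ residuals are at least $\tau$ times all the other weights. Comparing the costs at $\tilde V_i(\tau)$ and $\tilde V_i^\infty$ shows that these residuals are $O(1/\tau)$ at $\tilde V_i(\tau)$. Hence $\tilde V_i(\tau)\to\tilde V_i^\infty$ as $\tau\to\infty$.

The exponents $\nu(i)$, $i\in\alpha$, are distinct. In the first block of $\sum_iw_i\tau^{-\nu(i)}\tilde V_i(\tau)$, the nonzero term with the least $\nu(i)$ therefore dominates. This proves (ii) for large $\tau$. ∎

### 4.3 The Exact Maximum

**Theorem 1.** For all $n$, we have $N^*(n,m,l,T)\le\Lambda(m,l,T)$. Equality holds whenever $n\ge(m+l)T+m$.

*Proof.* The inequality is (2). For equality, take $\Gamma,L$ from Lemma 4 and set all bounds to $\pm1$.

*The plant.* Use states $p^0,\dots,p^{T-1}\in\mathbb R^l$ and $r^0,\dots,r^{T-1}\in\mathbb R^m$, with
$$(p^i)^+=p^{i+1}+\Gamma_iu,\qquad (r^i)^+=r^{i+1}+L_{i+1}u\qquad(i<T-1),$$
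and $(p^{T-1})^+=0$, $(r^{T-1})^+=0$. The output is $y=p^0$ and the residual is $L_0u+r^0$. The plant is nilpotent, and so is $A_c$ when $L=I$. Lemma 2 therefore applies for $L$ near $I$. It gives a standard instance with $(m+l)T+m$ states.

The predicted outputs are $\Gamma U+p$ and the residuals are $LU+r$, where $p$ and $r$ are independent parts of the initial state. Equivalently, the cost is $\frac12\|LU\|^2-f^{\mathsf T}U$, where $f=-L^{\mathsf T}r$ is arbitrary.

*Every reduced pattern is realized.* Let $\alpha$ have labels $\sigma_i=\pm1$. It is independent by (i). Choose $U$, and then $p$, so that row $i$ has value $\sigma_i$ for $i\in\alpha$ and every other row has value zero. Choose $f$ so that the gradient is $-\sum_{i\in\alpha}\sigma_ig_i^{\mathsf T}$. All multipliers then equal 1.

*The laws are distinct.* Put $p_i=0$ for input rows. Then
$$\ell_\alpha=[Z_\alpha f]_0+\sum_{i\in\alpha}(\sigma_i-p_i)c_{\alpha,i},$$
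where $Z_\alpha f$ minimizes the cost on the common kernel of the rows of $\alpha$, and $[\cdot]_0$ denotes the first block. By (ii), an output row $i$ belongs to $\alpha$ exactly when $\ell_\alpha$ depends on $p_i$. We next recover the input rows.

Suppose $\alpha$ is open. For an input row $j\in\alpha$, we have $Z_\alpha g_j^{\mathsf T}=0$. For an input row $j\notin\alpha$, the set $\alpha+j$ is independent, and $Z_\alpha g_j^{\mathsf T}$ is a positive multiple of $V_{\alpha+j,j}$. Either $\alpha+j$ is open or its truncation contains $j$. In both cases (ii) gives $c_{\alpha+j,j}\ne0$. Thus $\ell_\alpha$ depends on $f_j$ exactly when $j\notin\alpha$, and at least one such $j$ exists.

The law of a closed pattern does not depend on $f$, so it differs from the law of every open pattern. Suppose two closed patterns $\alpha,\alpha'$ have the same law. They have the same set $O$ of output rows. A pattern closed at $t>0$ has $a_t>m$, so it has an output row in stage $t$. Hence $\alpha$ and $\alpha'$ close at the same stage, and their input sets $J,J'$ have equal size.

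If $O=\emptyset$, both input sets consist of all inputs of stage 0. Otherwise, choose an input row $e\notin J$ of stage 0, and expand $g_e$ in each of the bases $\alpha$ and $\alpha'$. The coefficients on $O$ agree, because they can be read from the dependence of the common law on $p$. What remains after subtracting them is supported in $J\cap J'$. If there were a row $j\in J\setminus J'$, then $\alpha-j+e$ would be dependent, although its slacks are nonnegative. Therefore $J=J'$.

Finally, two different labellings of the same set give laws that differ by $2\sum_iw_ic_{\alpha,i}$ for some nonzero $w\in\{0,\pm1\}^\alpha$. This difference is nonzero by (ii). ∎

**Corollary 1.** $\Lambda(1,0,T)=3^{T-1}+2$ and $\Lambda(1,1,T)=\Theta(8^T/T^{3/2})$.

*Proof.* For $m=1$ and $l=0$, a reduced pattern either closes at stage 0 or leaves $u_0$ free and is arbitrary afterward.

For $m=l=1$ and $1\le j<T$, let $w_j(d)$ count the patterns on the first $j$ stages whose slacks are positive and end at $d$. Then $w_1(1)=1$, $w_j(0)=0$, and for $d\ge1$,
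$$w_{j+1}(d)=w_j(d-1)+4w_j(d)+4w_j(d+1).$$
The solution is $w_j(d)=2^{j-d}\frac dj\binom{2j}{j+d}$. Splitting into closed and open patterns gives
$$\Lambda(1,1,T)=4+4\sum_{j=1}^{T-2}w_j(1)+3\sum_{d\ge1}w_{T-1}(d).\tag{4}$$
Both $w_j(1)$ and $\sum_dw_j(d)$ are $\Theta(8^j/j^{3/2})$. ∎

## 5 Counting Local Linear Functions for a Given Number of States

We now show how the worst case falls as states are removed. Throughout this section,
$$E=\min\left\{\omega,\ \frac{\omega+n}{2}\right\}.$$

### 5.1 An Upper Bound from Faces

**Proposition 1.** For every $t\in(0,\frac12]$,
$$N\le2(1-t)^{-(\rho+1)}\left(\frac{2(1-t)^2}{t}\right)^{(\omega+n)/2}.\tag{5}$$

*Proof.* The feasible pairs $(x,U)$ form a polyhedron, and distinct active patterns determine distinct nonempty faces of it. Factor out its lineality space and apply a projective transformation. Its nonempty faces then inject into those of a polytope of dimension $d\le\omega+n$ with $p\le\rho+1$ facets. The case $d=0$ is trivial.

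By McMullen's Upper Bound Theorem [17], this polytope has no more faces of any dimension than the dual cyclic polytope with the same $d$ and $p$. The latter has $\sum_{i=0}^d2^ih_i$ nonempty faces, where $h_i=h_{d-i}=\binom{p-d-1+i}{i}$ for $i\le d/2$. Therefore
$$N\le2\sum_{i\le d/2}2^{d-i}h_i\le2^{d+1}(2t)^{-d/2}\sum_{i\ge0}\binom{p-d-1+i}{i}t^i=2(1-t)^{-p}\left(\frac{2(1-t)^2}{t}\right)^{d/2}.$$
The last expression is nondecreasing in $p$ and $d$. ∎

### 5.2 A Matching Construction

**Proposition 2.** Let $T\ge5$, $\beta=\lfloor(T-3)/2\rfloor$, $0\le r\le\beta$ and $q\ge1$. There is a standard instance with one input, $3q$ outputs and $2r+13$ states for which $N\ge q^{\beta+r}$.

*Proof.* We group the inputs into consecutive pairs. Each of $\beta$ pairs will offer $q$ choices of active constraint. Two extra states will raise that number to $q^2$ for one pair.

*The plant.* Choose distinct unit vectors $\nu_h=(c_h,s_h)$, $1\le h\le q$, with $0<c_h<\frac12$ and $s_h>0$. Define scalar signals and a residual by
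$$\theta_{k+2}=\gamma(\theta_k-2u_k),\qquad z_{k+2}=\delta z_k,\qquad \phi_{k+1}=\lambda(\phi_k+u_k),\qquad e_k=\theta_k-u_k-\varepsilon\phi_k.$$
A shift register supplies a signal $w_k$ that is arbitrary for $-2\le k\le2r+1$ and zero afterward. For each $h$, the vector $y_{k+1}$ contains the three entries
$$\nu_h\cdot(u_{k-1},u_k)-z_k,\qquad \nu_h\cdot(2u_{k-1},w_{k-1})-z_k,\qquad \nu_h\cdot(2u_k,w_k)-z_k.\tag{6}$$
For now, impose $-2\le y\le0$ and $|u|\le1$. The state at time $k$ is
$$(\theta_k,\theta_{k+1},\ z_{k-1},z_k,\ \phi_k,\ u_{k-2},u_{k-1},\ w_{k-2},\dots,w_{k+2r+1}),$$
which has $2r+11$ entries.

*Realizing the patterns.* Take $(\gamma,\varepsilon,\lambda)=(\frac12,0,\frac12)$ and $z_{2j+1}=\delta^j$. Lemma 3 applies to $v_j=(u_{2j},u_{2j+1})$ and $\xi_j=(\theta_{2j},\theta_{2j+1})$, with $\zeta_j=0$. Set all inputs after $v_\beta$ to zero. Since $\xi_{\beta+1}=0$, the later residuals vanish and do not affect the gradient.

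Choose $v_\beta,\dots,v_0$ in this order, as follows.

- For $r<j\le\beta$, choose any $h$ and set $v_j=\delta^j\nu_h+(I-\nu_h\nu_h^{\mathsf T})\eta_j$. The first constraint in (6) is active at $k=2j+1$. The negative gradient is $(\delta^j-\nu_h\cdot\eta_j)\nu_h$.
- For $1\le j\le r$, choose any $h,h'$. Set $v_j=\frac12\delta^j(c_h,c_{h'})$ and $(w_{2j},w_{2j+1})=\delta^j(s_h,s_{h'})$. At $k=2j+1$, the second constraint for $h$ and the third for $h'$ are active. The negative gradient is $v_j-\eta_j$.
- Set $v_0=\eta_0$ and $w_0=w_1=0$. The gradient with respect to $v_0$ is zero.

If every $\eta_j$ were zero, all multipliers would be positive. All other entries of (6) at odd $k$ would be negative, because the $\nu_h$ are distinct unit vectors and $c_h<\frac12$. By backward induction, Lemma 3 gives $\|v_j\|\le2\delta^j$ and $\|\eta_j\|/\delta^j\le21\delta$ for small $\delta$. These strict inequalities therefore hold once $\delta$ is small enough.

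Choose $z_0$ large, so that all entries of (6) at even $k$ are negative. Then scale the whole trajectory down until $|u|<1$ and $y>-2$. This realizes $q^{\beta-r}q^{2r}=q^{\beta+r}$ independent patterns. None of their rows involves $u_0$.

*Separating the laws.* The constraints do not depend on $(\gamma,\varepsilon,\lambda)$, and each $\ell_\alpha$ is rational in these parameters. Evaluate it at the state $x^\circ$ with $z_1=1$ and all other free data zero.

At $\gamma=\varepsilon=0$, the vector $U_\alpha(x^\circ)=(u_k^\alpha)_k$ is the least-norm solution of the active equations. Its constrained pairs are $\delta^j\nu_h$ or $\frac12\delta^j(1/c_h,1/c_{h'})$, so it determines $\alpha$. At $\gamma=0$, stationarity with respect to $u_0$ gives
$$\ell_\alpha(x^\circ)=-\varepsilon\sum_{k\ge1}\lambda^ku_k^\alpha+O(\varepsilon^2).$$
Thus $\ell_\alpha(x^\circ)-\ell_{\alpha'}(x^\circ)$ is a nonzero rational function whenever $\alpha\ne\alpha'$. Generic parameters near $(\frac12,0,\frac12)$ make all the laws distinct. By Lemma 1(b), the patterns remain realized.

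*Making the instance standard.* Append a constant state $\chi$ and add it to every output. At $\chi=1$, the output bounds become $\pm1$. Then replace $\chi^+=\chi$ by $\chi^+=(1-\varepsilon')\chi$ with $\varepsilon'>0$ small, using Lemma 1(b) again. Both $A$ and $A_c$ are Schur stable at $(\frac12,0,\frac12)$, and hence nearby. Lemma 2 adds the last state. ∎

**Theorem 2.** For all dimensions,
$$N^*(n,m,l,T)\le4\cdot16^{\omega}\,(1+l/m)^{E}.$$
If $n\ge13m$ and $l\ge3m$, then
$$N^*(n,m,l,T)\ge\lfloor l/(3m)\rfloor^{\,E-10m}.$$

*Proof.* If $n\ge\omega$, Lemma 1(a) gives $N\le\sum_{i\le\omega}\binom\rho i\le\big(2\mathrm e(1+l/m)\big)^\omega$.

If $n\le\omega$, put $t=m/(2(m+l))$ in (5). Since $(1-t)^{-1}\le4^t$ and $t(\rho+1)\le\omega+\frac12$, we have $(1-t)^{-(\rho+1)}\le2\cdot4^\omega$. The last factor in (5) is at most $4^\omega(1+l/m)^E$.

The lower bound is trivial for $T\le10$. Otherwise, take $m$ copies of the instance in Proposition 2, with
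$$q=\lfloor l/(3m)\rfloor,\qquad r=\min\left\{\beta,\ \left\lfloor\tfrac12(\lfloor n/m\rfloor-13)\right\rfloor\right\}.$$
Since $\beta\ge T/2-2$, we have $m(\beta+r)\ge E-10m$. ∎

The effect is already present with one input and one output. Taking $t=1/7$ in (5) gives
$$N^*(n,1,1,T)\le2\cdot3.21^n\cdot5.95^T.$$
By Corollary 1, attaining $\Lambda(1,1,T)$ requires at least $T/4$ states when $T$ is large. By Theorem 1, $2T+1$ states suffice.

## 6 Counting Local Linear Functions under Input Constraints

Let $l=0$. The feasible inputs form a box with $3^\omega$ faces, so counting faces cannot reveal any dependence on $n$. Instead, we divide the optimal input sequences into polynomially many classes of small diameter. Within one class, no coordinate can reach both of its bounds.

### 6.1 Covering the Optimal Input Sequences

Rescale the inputs so that each interval has length 2. This changes only $B$ and $R$. Then translate the box to $[-1,1]^\omega$. As $x$ varies, the linear term of the cost stays in a subspace of dimension at most $n+1$.

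**Lemma 5.** Suppose $a\|U\|^2\le U^{\mathsf T}HU\le\kappa a\|U\|^2$ on a subspace of codimension $r$, where $a>0$ and $\kappa\ge1$. Then the number of active patterns, over all $x\in\mathbb R^n$, is at most
$$2^\omega(6\kappa\omega^2)^{2r+n+1}.$$

*Proof.* Scale the cost so that $a=1$. Let $\Pi$ be the orthogonal projection onto the subspace, and put $H_0=\Pi H\Pi+I-\Pi$. Then $I\preceq H_0\preceq\kappa I$. The difference
$$H-H_0=\Pi H(I-\Pi)+(I-\Pi)(H-I)$$
has rank at most $2r$. At any optimizer $U$, the gradient can therefore be written as $H_0U+f$, where $f$ lies in a fixed subspace $\mathcal F$ of dimension $k\le2r+n+1$.

Every entry of $H_0U$ has modulus at most $\kappa\sqrt\omega$. Let $\bar f$ be obtained by clipping the entries of $f$ to $[-M,M]$, where $M=2\kappa\sqrt\omega$. The vectors $H_0U+f$ and $H_0U+\bar f$ have the same signs. The optimality conditions on a box involve only these signs, so $U$ also minimizes $\frac12V^{\mathsf T}H_0V+\bar f^{\mathsf T}V$ on the box.

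For two optimizers $U,U'$, adding their variational inequalities gives
$$\|U-U'\|^2\le(U-U')^{\mathsf T}H_0(U-U')\le(\bar f'-\bar f)^{\mathsf T}(U-U').$$
Hence $\|U-U'\|\le\|\bar f-\bar f'\|$.

Classify $f\in\mathcal F$ by the tests $f_i\ge s$, where $s$ runs over the multiples of $1/\sqrt\omega$ in $[-M,M]$. There are $h\le\omega(4\kappa\omega+1)$ tests. By the standard bound for hyperplane arrangements, they define at most
$$\sum_{i\le k}\binom hi\le(h+1)^k\le(6\kappa\omega^2)^k$$
classes. Within one class, $\|\bar f-\bar f'\|\le1$, and so $\|U-U'\|\le1$. Each coordinate can then meet at most one of $-1$ and $+1$. The class contains at most $2^\omega$ active patterns. ∎

### 6.2 Conditioning of a Time-Invariant Cost

The full Hessian can be exponentially ill conditioned in $T$. Time invariance gives polynomial conditioning on a subspace of small codimension.

**Lemma 6.** For $T>n$, Lemma 5 applies with $r=mn$ and $\kappa=cT^{2n}$, where $c$ depends only on the rescaled matrices $A,B,Q,R$. If $m=1$, it applies with $\kappa=(2T)^{4n}$, whatever the matrices.

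*Proof.* Identify finite sequences with polynomials in $z$, and use the Euclidean norm of the coefficients. We first show that every nonzero scalar polynomial $p$ of degree at most $n$ has a constant $M(p)>0$ such that
$$M(p)T^{-n}\|v\|\le\|pv\|\le M(p)2^n\|v\|\qquad(\deg v<T-n).\tag{7}$$

Write $p$ as a constant of modulus $M(p)$ times factors $1-az$ or $z-a$, with $a\in\mathbb C$ and $|a|\le1$. Each factor increases the norm by at most a factor of 2. Division by $1-az$ is convolution with $(1,a,a^2,\dots)$. On polynomials of degree less than $T$, at most $T$ of these terms are used, so division increases the norm by at most a factor of $T$. Reversing the coefficients gives the same bound for $z-a$. This proves (7).

Now let $q(z)=\det(I-zA)$. Consider the inputs
$$U(z)=q(z)v(z),\qquad v\in\mathbb R^m[z],\quad\deg v<T-n.$$
They form a subspace of codimension $mn$. From $x_0=0$, the state sequence is
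$$X(z)=z\,\mathrm{adj}(I-zA)B\,v(z).$$
It has degree less than $T$, so $x_T=0$. Consequently,
$$\tfrac12U^{\mathsf T}HU=\|R^{1/2}qv\|^2+\|Q^{1/2}z\,\mathrm{adj}(I-zA)Bv\|^2.\tag{8}$$
This is at least $\lambda_{\min}(R)\|U\|^2$ and at most a constant times $\|v\|^2$. By (7), $\|v\|\le T^n\|U\|/M(q)$. The first claim follows.

If $m=1$, both (8) and $\|U\|^2$ are sums of terms $\|pv\|^2$, with scalar polynomials $p$ of degree at most $n$. By (7), each of these two forms, divided by $\|v\|^2$, varies by a factor of at most $(2T)^{2n}$. Their ratio varies by a factor of at most $(2T)^{4n}$. ∎

### 6.3 The Exact Growth Rate

**Theorem 3.**

(a) For every $n\ge1$,
$$N^*(n,1,0,T)\le2^T(2T)^{28n^2}.$$
For $n\ge4$, we also have $N^*(n,1,0,T)\ge2^{T-1}$.

(b) Fix a plant with $m$ inputs, its stage cost and its input bounds, and let $l=0$. There is a constant $c$ such that, for all $T$ and all terminal costs,
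$$N\le c\,2^{mT}T^{16mn^2}.$$
There is one such system, with $3m$ states, Riccati terminal cost and bounds $0\le u\le2$, for which $N\ge2^{m(T-1)}$ for every $T$.

Both upper bounds also hold for the number of active patterns.

*Proof.* For $T\le n$, the bound $3^\omega$ suffices. For $T>n$, combine Lemmas 1(a), 5 and 6. In (a), the factor multiplying $2^T$ is
$$\left(6T^2(2T)^{4n}\right)^{3n+1}\le(2T)^{(4n+3)(3n+1)}\le(2T)^{28n^2}.$$
In (b), the exponent of $T$ is $(2n+2)(2mn+n+1)\le16mn^2$.

For the lower bounds, take $\delta=1/50$ and consider
$$\xi^+=\tfrac12\xi-u+\tfrac12\zeta,\qquad\zeta^+=\delta\zeta,\qquad e=\xi-u,\qquad0\le u\le2.$$
Apply Lemma 3 with $v_j=u_j$, $\zeta_0=1$ and $\beta=T-1$. Working backward, we have $|\eta_j|\le0.42\,\delta^j$, so $t_j=\zeta_j+\eta_j$ lies in $(0,2\delta^j)$. At each step there are two choices:

- $u_j=t_j$, which is interior and has zero gradient;
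- $u_j=0$, which is at the lower bound and has positive gradient.

All $2^T$ resulting patterns are realized.

To distinguish their laws, evaluate the affine maps $\ell_\alpha$ at $\zeta_0=0$. With the pattern fixed, the cost-to-go of $\sum e_k^2$ is $\pi_k\xi_k^2$. Here $\pi_T=0$ and
$$\pi_k=\begin{cases}1+\pi_{k+1}/4&\text{if $u_k$ is held at $0$},\\[3pt] \dfrac{\pi_{k+1}}{4(1+\pi_{k+1})}&\text{if $u_k$ is free}.\end{cases}$$
These two maps are injective on $[0,\infty)$ and have disjoint ranges. Thus $\pi_1$ determines the pattern on $u_1,\dots,u_{T-1}$. When $u_0$ is free,
$$u_0=\frac{1+\pi_1/2}{1+\pi_1}\,\xi_0,$$
and this gain determines $\pi_1$. Hence $N\ge2^{T-1}$. Lemma 2 adds one state, and taking $m$ copies proves (b).

For a standard instance, substitute $u=u'+\chi$, with $|u'|\le1$ and a constant state $\chi$ initialized at 1. Let $\chi$ decay slowly, as in Proposition 2, and apply Lemma 2. This uses four states. ∎

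The constancy of the bounds in time is essential. With $\zeta=0$ and bounds $|u_j|\le\delta^j$, Lemma 3 allows the three choices $u_j\in\{-\delta^j,\eta_j,\delta^j\}$ at every step. The same recursion then realizes all $3^T$ patterns.

## 7 Discussion: Assured Lattice Architectures

A scalar max–min network agrees at every point with one of its affine units. It must therefore contain every local linear function of the law it implements. Conversely, these functions suffice on a convex domain with nonempty interior, by the lattice representation used in [1]. For $m=1$, the number $N^*$ is thus exactly the number of affine units needed to cover all such controllers of the given dimensions. This lower bound concerns max–min networks, and it does not apply to arbitrary ReLU networks.

Any of our upper bounds can replace the enumeration step of AReN. Among bounds that use only $(m,l,T)$, formula (1) cannot be improved.

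Three questions remain open.

1. For one saturating input, $(2+\varepsilon)^T$ pieces require $\Omega_\varepsilon(\sqrt{T/\log T})$ states, while $T+1$ states give $3^{T-1}+2$. We do not know where the transition occurs.
2. For several inputs, we do not know whether the bound $2^{mT}\mathrm{poly}(T)$ holds uniformly over all matrices of given dimensions.
3. Theorem 2 determines the growth factor per decision variable only up to an absolute constant. Its exact value for fixed $n$ is unknown even when $m=l=1$.

## 8 Numerical Results

The table evaluates (4) for $m=l=1$, the class benchmarked in [1]. It also shows the reference value $2^\rho$ and the number of patterns with at most $\omega$ rows. By Theorem 1, each entry in the last column is attained by a standard instance.

| $T$ | $\rho$ | $2^\rho$ | $\sum_{i\le\omega}2^i\binom{\rho/2}{i}$ | Exact maximum $\Lambda(1,1,T)$ |
|---:|---:|---:|---:|---:|
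| 2 | 6 | 64 | 19 | 7 |
| 3 | 10 | 1,024 | 131 | 23 |
| 4 | 14 | 16,384 | 939 | 111 |
| 5 | 18 | 262,144 | 6,883 | 647 |
| 6 | 22 | 4,194,304 | 51,195 | 4,095 |
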